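# The π-Limit of Deep Nonlinear Networks at Every Rank-to-Width Ratio

Claude

*Autonomous unpublished manuscript*

## Abstract

The π-limit of Yang, Santacroce and Hu (2022) describes deep networks of width $n\to\infty$ whose gradients are projected onto a random subspace of fixed dimension $r$. Their best few-shot networks have $r$ comparable to $n$, and they ask for the limit at a fixed ratio $r/n$. We derive this limit and prove almost sure convergence, at any depth and after any fixed number of steps, whenever $r/n\to\rho\in[0,\infty]$. For $\rho>0$ the theorem also covers Gaussian π-initialization with a number of rows proportional to the width. It contains the original theorem and applies to relu. As consequences, we find that $r=o(n)$ is the exact range of validity of the π-limit, that the new family of limits connects the π-limit to the μ-limit, and that a narrower network of the same rank can train strictly faster.

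## 1 Introduction

Yang, Santacroce and Hu (2022), henceforth YSH, obtain a tractable variant of the feature learning μ-limit (Yang and Hu, 2020) by projecting gradients onto the column space of a Gaussian matrix $\Omega\in\mathbb R^{n\times r}$. Their main result (Theorems 3.4 and 3.5) identifies the trained network as $n\to\infty$. It keeps both $r$ and the number of rows in the initialization fixed, and it requires a twice differentiable activation.

Their experiments point to another regime. They use relu and $r$ random rows per layer, and on Omniglot the accuracy peaks near $r/n=1/2$. The limit at fixed $r/n$ is the first open question in their conclusion. Their proof does not reach it, because it uses a Tensor Program whose length grows with $r$. There are also two new effects. The projection no longer removes the nonlinear part of a gradient, and the initial weights contain a large nonlinear random matrix built from the same $\Omega$ as the projection.

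**Contributions** We answer this question. Informally,

$$
\begin{array}{c}\text{MLP on }\mathbb R^n\text{ trained with}\\ \text{a projection of rank }r\end{array}
\ \xrightarrow{\ r/n\to\rho\ }\
\begin{array}{c}\text{MLP on a Gaussian }L^2\text{ space trained with}\\ \text{an explicit projection depending on }\rho .\end{array}
\tag{$\star$}
$$

We call the right side the *$\pi_\rho$-limit*.

1. Theorem 3.3 proves $(\star)$ almost surely, for predictions and feature kernels. It includes the theorem of YSH under its original hypotheses.
2. Corollary 3.5 shows that, with a bounded number of initial rows, the original π-limit holds for all $r=o(n)$ and fails at every positive ratio. It also recovers the μ-limit at the other end of the family.
3. Proposition 4.1 gives an exact criterion for the initial loss decrease to grow with $\rho$.

## 2 Why Does the π-Limit Fail at Large Rank? An Example

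For $u,v\in\mathbb R^n$, write $\langle u,v\rangle=u^\top v/n$ and $\|u\|^2=\langle u,u\rangle$. Let $\Pi$ be the orthogonal projection onto the column space of $\Omega$.

Take one hidden layer with $\phi=\mathrm{relu}$, zero output weights, a single input $\xi=1$, and loss $\mathcal L=-f$. Let the initial preactivation $h$ be the first column of $\Omega$. The first projected gradient step changes only the output weights. After the second step,

$$
f_2=2\eta\,\big\langle\phi(h),\ \phi\big(h+\eta^2\Pi\phi(h)\big)\big\rangle .\tag{1}
$$

Write $\phi(h)=(h+u)/2$ with $u_\alpha=|h_\alpha|$. The projection fixes $h$, and $u$ is asymptotically orthogonal to $h$. When $r$ is fixed, $\|\Pi u\|\to0$, and (1) tends to $\eta(1+\eta^2/2)$. When $r/n\to\rho\in(0,1]$, we have $\|\Pi u\|^2\to\rho$, so this term survives.

## 3 Solution: Enlarge the Gaussian Space

### 3.1 Continuing the 1-Hidden-Layer Example

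Represent the coordinates of $h$ by a standard Gaussian $z$. Our theorem represents those of $\Pi u$ by

$$
\rho|z|+\sqrt{\rho(1-\rho)}\,z',\tag{2}
$$

where $z'$ is a new independent standard Gaussian. Put $a=1+\eta^2(1+\rho)/2$ and $b=\eta^2\sqrt{\rho(1-\rho)}/2$. Then

$$
f_2\to2\eta\,\mathbb E\,\phi(z)\phi(az+bz')\ \ge\ 2\eta\,\mathbb E\,\phi(z)(az+bz')=\eta a .\tag{3}
$$

This exceeds the π-limit by at least $\rho\eta^3/2$.

Later steps project nonlinear functions of $(z,z')$ and create further Gaussians. We will build one space that holds all of them.

### 3.2 π-Parametrization with Growing Rank

Fix the number $L$ of hidden layers and the input and output dimensions $d,d_{\rm out}$. A *training routine* consists of a learning rate $\eta$, examples $(\xi_t,y_t)$, and a loss $\mathcal L$ that is continuously differentiable in the prediction.

Give $\mathbb R^n$ the inner product above, and give $\mathbb R^d,\mathbb R^{d_{\rm out}}$ their usual ones. Let $|u\rangle\langle v|$ denote the map $x\mapsto\langle v,x\rangle u$. In terms of the weights $w^l$ of YSH, put $W^1=\sqrt n\,w^1$, $W^{L+1}=w^{L+1}/\sqrt n$, and $W^l=w^l$ otherwise.

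**π-Initialization** Let $\Omega$ have independent standard Gaussian entries, and write $\omega(g)=\Omega g$. The initial weights are

$$
\begin{aligned}
W^1\xi&=\omega(A^{1\top}\xi),\\
W^l&=\textstyle\sum_s|\omega(A^l_s)\rangle\langle\phi(\omega(B^l_s))|+R^l\qquad(2\le l\le L),\\
W^{L+1}&=\textstyle\sum_s|A^{L+1}_s\rangle\langle\phi(\omega(B^{L+1}_s))| .
\end{aligned}\tag{4}
$$

The rows displayed in (4) are the *fixed rows*. Their number does not depend on $n$. Apart from $A_s^{L+1}\in\mathbb R^{d_{\rm out}}$, they lie in a coordinate subspace $\mathbb R^q\subset\mathbb R^r$ with $q$ fixed. They may vary with $n$ provided they converge. By rotation invariance, this covers any bounded number of rows with a convergent Gram matrix.

The term $R^l$ is the contribution of additional random rows. For standard Gaussian $z$, put

$$
\mu_0=\mathbb E\phi(z),\qquad \mu_1=\mathbb E z\phi(z),\qquad \mu_*^2=\operatorname{Var}\phi(z)-\mu_1^2 .
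$$

We assume $r/n\to\rho$ and consider three schemes.

**(a)** $R^l=0$ and $\rho\in[0,\infty]$. The theorem of YSH is the case $r=q$.

In the other two schemes, $\rho\in(0,\infty]$. Each layer $2\le l\le L$ receives $M$ further rows $(A_s,B_s)$, with $M/n\to\gamma\in(0,\infty]$. Here $B_s$ is uniform on the unit sphere of $\mathbb R^r$, $A_s\sim\mathcal N(0,\nu^2I_r)$, and all of these vectors are independent.

**(b)** $\nu^2=\sigma^2n/(rM)$, and either $\mu_0=0$ or the rows are *paired*. Pairing replaces $(A_s,B_s)$ by the two rows $(A_s/\sqrt2,B_s)$ and $(-A_s/\sqrt2,B_s')$, where $B'_s$ is an independent copy of $B_s$.

**(c)** $\nu^2=\sigma^2/(rM)$ and $\mu_0\ne0$, without pairing.

Unpaired rows with $M=r$ have the distribution used in Appendix B.1 of YSH, up to the scale $\nu$. We choose $\nu$ so that their contribution to the preactivations has order one.

**π-SGD** Starting from $x^0=\xi$, the forward and backward passes are

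$$
h^l=W^lx^{l-1},\quad x^l=\phi(h^l),\quad f=W^{L+1}x^L,\qquad
\delta^{L+1}=\nabla_f\mathcal L,\quad\delta^l=\phi'(h^l)\cdot W^{l+1*}\delta^{l+1}.\tag{5}
$$

Step $t$ evaluates these on $(\xi_t,y_t)$ and sets

$$
W^l\leftarrow W^l-\eta|\Pi\delta^l\rangle\langle x^{l-1}|\quad(l\le L),\qquad
W^{L+1}\leftarrow W^{L+1}-\eta|\delta^{L+1}\rangle\langle x^L|.\tag{6}
$$

We say that $\phi$ has *smooth type* if its second derivative is polynomially bounded, as in YSH. It has *Lipschitz type* if it is Lipschitz and is $C^1$ outside a finite set $\mathcal D$, on which $\phi'$ is assigned arbitrary values. For smooth type, put $\mathcal D=\varnothing$.

#### 3.2.1 Constructing the $\pi_\rho$-Limit

Write $\bar\rho=\min(\rho,1)$. For a real $*$-algebra $\mathcal A$ of bounded operators with normalized trace $\tau$, let $\mathcal K$ be the Hilbert space obtained from the form $\tau(a^*b)$. Let $\mathcal K^\circ$ be the orthogonal complement of $1$. The algebra acts on $\mathcal K$ by left multiplication.

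**Definition 3.1 (Limit algebra).** Each scheme determines an algebra $\mathcal A$, a Hilbert space $\mathcal E$ on which it acts, and vectors $\hat g\in\mathcal E$ for $g\in\mathbb R^q$.

In schemes (a) and (c), $\mathcal A$ is generated by $1$ and a projection $\mathsf p$ with $\tau(\mathsf p)=\bar\rho$. We take $\mathcal E=\mathbb R^q$ and $\hat g=g$, and $\mathsf p$ acts on $\mathcal E$ as the identity. In (c), we first enlarge $q$ so that $\mathbb R^q$ contains orthonormal vectors $k_2,\dots,k_L$ orthogonal to the fixed rows.

In scheme (b), take freely independent $\mathsf s,\mathsf q_l,\mathsf c_l$ for $2\le l\le L$. Each $\mathsf c_l$ is standard circular. The elements $\mathsf s$ and $\mathsf q_l$ have Marchenko–Pastur laws with mean $1$ and variances $1/\rho$ and $1/\gamma$, respectively. Then $\mathcal A$ is generated by $1$, $\mathsf s^{1/2}$, and

$$
\mathsf p=\mathbf 1_{(0,\infty)}(\mathsf s),\qquad
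\mathsf r_l=\sigma\,\mathsf s^{1/2}\,\mathsf c_l\,\mathsf q_l^{1/2}\,(\mu_1^2\mathsf s+\mu_*^2)^{1/2}.\tag{7}
$$

We take $\mathcal E=\mathbb R^q\otimes\mathcal K$ and $\hat g=g\otimes\mathsf s^{1/2}$.

Below, $Z$ denotes a linear isometry from a Hilbert space onto a space of centered jointly Gaussian variables. Start with $\mathcal G_0=Z(\mathcal E)$ and $\mathcal N_{-1}=0$. Given $\mathcal G_k$, let $\mathcal N_k$ be its orthogonal complement among all square-integrable functions of $\mathcal G_k$. In particular, $\mathcal N_k$ contains the constants. Put

$$
\mathcal G_{k+1}=\mathcal G_k\oplus Z\big((\mathcal N_k\ominus\mathcal N_{k-1})\otimes\mathcal K^\circ\big),
$$

with the new Gaussians independent of $\mathcal G_k$.

Let $\mathcal G$ and $\mathcal N$ be the closures of these increasing unions. By martingale convergence, the square-integrable functions of $\mathcal G$ form the space $L^2=\mathcal G\oplus\mathcal N$. Let $P$ be the orthogonal projection onto $\mathcal G$. Identify $e\in\mathcal E$ with $Z(e)$, $N\otimes1$ with $N$, and $N\otimes a$ with $Z(N\otimes a)$ when $a\in\mathcal K^\circ$. This gives

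$$
L^2=\mathcal E\oplus(\mathcal N\otimes\mathcal K).\tag{8}
$$

Thus $\mathcal A$ acts on random variables by bounded operators, with $a(N\otimes b)=N\otimes ab$.

**Definition 3.2 ($\pi_\rho$-limit).** Run (4)–(6) on $L^2$ in place of $\mathbb R^n$, with the limiting fixed rows. Replace $\Pi$ by $\mathsf p$ and $\omega(g)$ by $\mathring\omega(g)=Z(\hat g)$. Replace $R^l$ by

$$
0\ \text{ in (a)},\qquad\mathsf r_l\ \text{ in (b)},\qquad\sigma\mu_0\,|\mathring\omega(k_l)\rangle\langle1|\ \text{ in (c)}.
$$

The resulting variables after $t$ steps are written $\mathring h^l_t,\mathring x^l_t$, and the deterministic output is $\mathring f_t$.

**Theorem 3.3 (Main theorem).** *Fix a scheme, a training routine, and a number of steps $T$. Let $\phi$ have Lipschitz type. In scheme (a) it may instead have smooth type. Assume*

$$
\mathbb P\big(\mathring h_t^l(\xi_t)\in\mathcal D\big)=0\qquad(t<T,\ l\le L).\tag{K}
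$$

*Then, for all inputs $\xi,\xi'$ and all $l\le L$, almost surely as $n\to\infty$,*

$$
f_T(\xi)\to\mathring f_T(\xi),\qquad
\langle x_T^l(\xi),x_T^l(\xi')\rangle\to\mathbb E\,\mathring x_T^l(\xi)\mathring x_T^l(\xi').
$$

*The joint empirical law of the coordinates of finitely many preactivations $h^l_t(\xi)$, $t\le T$, also converges almost surely to its counterpart, weakly and with second moments. These statements hold however the different widths are coupled.*

Condition (K) is empty for a $C^1$ activation, so it adds nothing to the hypotheses of YSH. For relu and $\rho<1$, it asks only that no limiting training preactivation vanish identically:

**Proposition 3.4.** *If $\rho<1$, every $\mathring h^l_t(\xi)$ is either zero or has a density.*

**Corollary 3.5 (Endpoints and sharp threshold).** *Under the hypotheses of Theorem 3.3:*

1. *In scheme (a) with $\rho=0$, $\mathring f_T$ is the π-limit of YSH. Their formulas therefore hold for every $r=o(n)$.*
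2. *For every non-affine $\phi$ of Lipschitz type, every depth, and every $\rho>0$, there is an instance of scheme (a) in which $\mathring f_1$ differs from the π-limit.*
3. *In scheme (b), let $\rho=\gamma=\infty$ and $\sigma^2\operatorname{Var}\phi(z)=1$. Let $A^1$ have orthonormal rows, with no other fixed rows. Then $\mathring f_T$ is the μ-limit of ordinary SGD with the output layer initialized at zero.*

#### 3.2.2 Computing the $\pi_\rho$-Limit

Only finite-dimensional Gaussian integrals are needed (Lemma A.1). In schemes (a) and (c) with $0<\rho<1$, the rule is elementary.

Store orthonormal variables $N_i\in\mathcal N$ and the independent standard Gaussians $z_i=N_i\otimes(\mathsf p-\rho)/\sqrt{\rho(1-\rho)}$. To project a new gradient $U$, remove its components along $\mathring\omega(\mathbb R^q)$ and along the stored variables. If there is a remainder, normalize it and append it as a new $N_i$, with a new $z_i$. Now $U=\mathring\omega(g)+\sum_i(c_iN_i+b_iz_i)$, and

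$$
\mathsf pU=\mathring\omega(g)+\sum_i\big(\sqrt\rho\,c_i+\sqrt{1-\rho}\,b_i\big)\big(\sqrt\rho\,N_i+\sqrt{1-\rho}\,z_i\big).\tag{9}
$$

Indeed, $\mathsf p$ acts on the plane $\mathcal K$ as the projection onto the unit vector $\mathsf p/\sqrt\rho$. Formula (2) is the case $U=|z|$.

Training for $T$ steps uses at most $q+LT$ Gaussians. For $\rho>0$ the integrands contain nested nonlinearities, so the V-transform alone no longer evaluates them in general.

## 4 Effect of Width and $r$

YSH also ask when a π-net gets worse as its width grows. We answer this for the training loss in scheme (a), to first order in the learning rate.

Put $\mathcal R(f)=\sum_{t<T}\mathcal L(f(\xi_t),y_t)$. Let $\nabla^l$ be the sum of $|\mathring\delta^l\rangle\langle\mathring x^{l-1}|$ over these $T$ examples, all evaluated at the initial weights.

**Proposition 4.1.** *Consider scheme (a) with $\phi$ of Lipschitz type. Suppose that every $\mathring h_0^l(\xi_t)$, $t<T$, is nonzero. As $\eta\to0$,*

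$$
\mathcal R(\mathring f_T)=\mathcal R(\mathring f_0)-\eta(\alpha+\bar\rho\beta)+o(\eta),\tag{10}
$$

*where $\mathring f_0$ and the following constants do not depend on $\rho$:*

$$
\alpha=\|\nabla^{L+1}\|_{\rm HS}^2+\sum_{l\le L}\|P\nabla^l\|_{\rm HS}^2,\qquad
\beta=\sum_{l\le L}\|(1-P)\nabla^l\|_{\rm HS}^2 .
$$

Thus the first-order decrease is strictly increasing in $\bar\rho$ exactly when some initial gradient has a nonlinear component. Suppose $\beta>0$ and $\rho<\rho'<1$. For small $\eta>0$, (K) holds at both ratios by continuity and Proposition 3.4. At a common large rank, the narrower network, with ratio $\rho'$, then has strictly smaller training loss.

## 5 Related Works

The closest result is that of YSH, which rests on Tensor Programs (Yang, 2020). Recent quantitative versions treat forward passes (Agazzi et al., 2026), and backward passes and NTK training (Mosig García, 2026), for matrices with independent entries. Chaintron et al. (2026) obtain limits of ResNets whose embedding dimension is small relative to the total number of units, a regime analogous to $\rho=0$. We know of no earlier derivation of the π-limit at proportional rank. Limiting weights were represented as operators by Chizat et al. (2024) and Yang and Littwin (2023), and (8) resembles Voiculescu's free product construction.

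Our tools adapt established methods. Lemma A.2 is an operator form, for several matrices, of state evolution for orthogonally invariant ensembles (Ma and Ping, 2017; Rangan et al., 2019; Fan, 2022). Its proof uses the conditioning idea of Bolthausen (2014) in the sequential form of Lu (2021).

The linear-plus-noise covariance in (7) comes from the study of kernel and random feature matrices (El Karoui, 2010; Pennington and Worah, 2017). Lemma A.3 follows the spherical harmonic approach of Ghorbani et al. (2021). Lemma A.4 combines Lindeberg replacement, as in Hu and Lu (2023) and Nguyen et al. (2026), with a cavity expansion, as in Han (2024) and Dandi et al. (2026). See Gorini et al. (2026) for other universality results for first-order methods, and arXiv:2612.38108 for a dynamical mean-field derivation of Gaussian equivalence in random feature models.

## 6 Conclusion

The π-net has an explicit deterministic limit at every rank-to-width ratio. The projection keeps part of each nonlinear gradient and creates a new Gaussian along with it. Both effects vanish when $r=o(n)$.

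Our theorem concerns a fixed number of steps and gives no convergence rate. Like the theorem of YSH, it uses one $\Omega$ for all layers. We have not treated a growing number of random rows when $\rho=0$, or width nonmonotonicity at large learning rates.

## References

- A. Agazzi, E. Mosig García, D. Trevisan. Quantitative Gaussian-process limits of Tensor Programs. arXiv:2607.06290, 2026.
- S. Aida, D. Stroock. Moment estimates derived from Poincaré and logarithmic Sobolev inequalities. *Math. Res. Lett.*, 1994.
- E. Bolthausen. An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. *Commun. Math. Phys.*, 2014.
- L.-P. Chaintron, L. Chizat, J. Maass. Infinite ResNets are Gaussian Mean ODEs. arXiv:2610.41514, 2026.
- L. Chizat, M. Colombo, X. Fernández-Real, A. Figalli. Infinite-width limit of deep linear neural networks. *Commun. Pure Appl. Math.*, 2024.
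- B. Collins, P. Śniady. Integration with respect to the Haar measure on unitary, orthogonal and symplectic group. *Commun. Math. Phys.*, 2006.
- Y. Dandi, D. Gamarnik, F. Pernice, L. Zdeborová. Rigorous asymptotics for first-order algorithms through the dynamical cavity method. arXiv:2603.14573, 2026.
- N. El Karoui. The spectrum of kernel random matrices. *Ann. Statist.*, 2010.
- Z. Fan. Approximate message passing algorithms for rotationally invariant matrices. *Ann. Statist.*, 2022.
- B. Ghorbani, S. Mei, T. Misiakiewicz, A. Montanari. Linearized two-layers neural networks in high dimension. *Ann. Statist.*, 2021.
- N. Gorini, C. Jones, D. Kunisky, L. Pesenti. Universality of first-order methods on random and deterministic matrices. arXiv:2604.11729, 2026.
- Q. Han. Entrywise dynamics and universality of general first order methods. arXiv:2406.19061, 2024.
- H. Hu, Y. M. Lu. Universality laws for high-dimensional learning with random features. *IEEE Trans. Inf. Theory*, 2023.
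- M. Ledoux. *The Concentration of Measure Phenomenon*. AMS, 2001.
- Y. M. Lu. Householder Dice: a matrix-free algorithm for simulating dynamics on Gaussian and random orthogonal ensembles. *IEEE Trans. Inf. Theory*, 2021.
- J. Ma, L. Ping. Orthogonal AMP. *IEEE Access*, 2017.
- E. Mosig García. Quantitative limits of tensor programs for backward passes and gradient descent. arXiv:2612.37191, 2026.
- D. T. Nguyen, Y. M. Lu, S. Sen. Quantitative universality of approximate message passing for rank-one quadratic sensing. arXiv:2610.05327, 2026.
- J. Pennington, P. Worah. Nonlinear random matrix theory for deep learning. *NeurIPS*, 2017.
- S. Rangan, P. Schniter, A. Fletcher. Vector approximate message passing. *IEEE Trans. Inf. Theory*, 2019.
- *Universality and equivalence classes in machine learning dynamics.* arXiv:2612.38108, 2026.
- R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
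- D. Voiculescu. Limit laws for random matrices and free products. *Invent. Math.*, 1991.
- G. Yang. Tensor Programs III: neural matrix laws. arXiv:2009.10685, 2020.
- G. Yang, E. J. Hu. Feature learning in infinite-width neural networks. arXiv:2011.14522, 2020.
- G. Yang, E. Littwin. Tensor Programs IVb: adaptive optimization in the infinite-width limit. arXiv:2308.01814, 2023.
- G. Yang, M. Santacroce, E. J. Hu. Efficient computation of deep nonlinear ∞-width neural networks that learn features. *ICLR*, 2022.

## A Proofs

We first find the limit of smooth computations with orthogonally invariant matrices (A.1). We then reduce scheme (b) to that case (A.2), pass to training (A.3), and prove the statements about the form of the limit (A.4).

We take different widths to be independent. Almost sure convergence to a constant then implies summable deviation probabilities, by the second Borel–Cantelli lemma. It therefore holds under every coupling.

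For vectors, $|\cdot|$ is the Euclidean norm, and $u\approx v$ means $\|u-v\|\to0$ almost surely. Constants $C$ do not depend on $n$. We write $Y\prec b_n$, or $Y=O_\prec(b_n)$, if $\|Y\|_{L^p}\le C_{p,\epsilon}n^\epsilon b_n$ for all $p<\infty$ and $\epsilon>0$.

### A.1 Programs with Invariant Matrices

A *system* consists, for each $n$, of a fixed number of random $n\times n$ matrices $X_i$, their transposes, and input vectors $u_j$. We require $\|X_i\|_{\rm op}\le C$ and $\|u_j\|\le C$ eventually, almost surely.

A *program* is a finite list of vectors $v_k$. Each is an input, a matrix applied to an earlier vector, or a coordinatewise function $\psi_k$ of earlier vectors. The functions $\psi_k$ are $C^3$ with bounded derivatives of orders $1,2,3$. An *observable* is

$$
\Phi=\frac1n\sum_\alpha\chi(v_{1\alpha},v_{2\alpha},\dots),
$$

where $\chi$ is $C^3$ with bounded derivatives of orders $2,3$.

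By induction along the program, observables are Lipschitz on bounded sets, with respect to the operator norms of the matrices and the norms $\|\cdot\|$ of the inputs. Perturbations that vanish in these norms therefore do not affect their limits.

**Lemma A.1.** *Start from finitely many elements of $\mathcal G_0$. Apply finitely many operators in $\mathcal A$ and Borel functions of polynomial growth. Every resulting variable has all moments, depends on finitely many Gaussians, and is $\mathcal G_k$-measurable for some $k$.*

*Proof.* We maintain finite-dimensional spaces $\mathcal V\subset\mathcal N$ and $\mathcal G'\subset\mathcal E\oplus(\mathcal V\otimes\mathcal K^\circ)$. The elements of $\mathcal V$ and all computed variables will be $\mathcal G'$-measurable with all moments. Functions of polynomial growth preserve this property.

Let $U$ be a computed variable. Since $\mathcal G\ominus\mathcal G'$ is independent of $\mathcal G'$, we have $PU\in\mathcal G'$. Add $U-PU$ to $\mathcal V$. Now $U$ lies in the invariant subspace $\mathcal E\oplus(\mathcal V\otimes\mathcal K)$. Hence $aU$ is an element of $\mathcal V$ plus one Gaussian, which we add to $\mathcal G'$.

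Finally, $\mathcal G_k$-measurable variables lie in the invariant subspace $\mathcal E\oplus(\mathcal N_k\otimes\mathcal K)$, whose elements are $\mathcal G_{k+1}$-measurable. ∎

**Lemma A.2.** *Let the law of a system be invariant under $(X,u)\mapsto(OXO^\top,Ou)$ for every orthogonal $O$. Let $\mathsf x=(\mathsf x_i)$ generate $\mathcal A$, and let the vectors $a\hat u_j$, $a\in\mathcal A$, span a dense subspace of $\mathcal E$. Suppose that, almost surely, every $*$-polynomial $a$ satisfies*

$$
\tfrac1n\operatorname{tr}a(X)\to\tau(a(\mathsf x)),\qquad
\langle u_i,a(X)u_j\rangle\to\langle\hat u_i,a(\mathsf x)\hat u_j\rangle .
$$

*Then every observable converges almost surely to $\mathbb E\chi(V_1,V_2,\dots)$, where the $V_k$ are obtained by running the program on $L^2$ with operators $\mathsf x_i$ and inputs $Z(\hat u_j)$.*

*Proof.* **A basis.** Gram–Schmidt applied to monomials gives an orthonormal basis $a_0=1,a_1,\dots$ of $\mathcal K$. Applied to monomials acting on the $\hat u_j$, it gives a basis $\varepsilon_1,\varepsilon_2,\dots$ of $\mathcal E$. Either list may be finite. Fix polynomial expressions for these elements.

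Recursively, $\mathcal G_k$ has the orthonormal basis formed by the $Z(\varepsilon_j)$ and the $N\otimes a_j$, where $j\ge1$ and $N$ ranges over the basis of $\mathcal N_{k-1}$. The normalized Hermite monomials of total degree other than $1$ in these Gaussians extend that basis to a basis of $\mathcal N_k$. Through (8) we obtain an orthonormal basis of $L^2$, and each generator maps a basis vector to a finite combination of basis vectors.

Any finite set of basis vectors is contained in a finite ordered list

$$
Z(\varepsilon_1),\dots,Z(\varepsilon_J);\quad N_1,N_1\otimes a_1,\dots,N_1\otimes a_{J'};\quad N_2,N_2\otimes a_1,\dots\tag{11}
$$

in which each $N_i$ is a polynomial in the Gaussian entries preceding it.

**A coupling.** Draw $n$ independent samples of the limiting probability space, independently of the system. Write $[U]\in\mathbb R^n$ for the values of $U$ on these samples. Take further independent standard Gaussian vectors $e_i\in\mathbb R^n$. Pair the samples of (11), in order, with

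$$
\varepsilon_1(X,u),\dots,\varepsilon_J(X,u);\quad e_1,a_1(X)e_1,\dots,a_{J'}(X)e_1;\quad e_2,a_1(X)e_2,\dots\tag{12}
$$

Both lists have Gram matrices tending to the identity almost surely. For (11) this is the law of large numbers for arrays with all moments. For (12) it follows from the hypotheses and the concentration of Gaussian linear and quadratic forms.

Orthonormalize both lists by Gram–Schmidt. Choose $O$ uniformly among the orthogonal matrices that send the orthonormalized (12) to the orthonormalized (11). If a linear dependence occurs, use only the pairs before it. Almost surely this happens for finitely many $n$.

We claim that $O$ is Haar distributed and independent of $(X,u)$. In each pair, one member is determined by the system and the earlier pairs, and the other is a fresh standard Gaussian vector. After Gram–Schmidt, the fresh member is uniform on the unit sphere orthogonal to its predecessors. This is exactly the law of the next image or preimage under a Haar matrix conditioned on the earlier pairs. Backward induction on $k$ shows that, given the system and the first $k$ pairs, $O$ is uniform subject to the first $k$ constraints. The case $k=0$ is the claim.

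Hence $(\tilde X,\tilde u)=(OXO^\top,Ou)$ has the law of the original system. Since the Gram matrices tend to the identity,

$$
O\,a(X)e_i\approx[N_i\otimes a]
$$

for every polynomial $a$ in the span of $a_0,\dots,a_{J'}$. This remains true after adding a polynomial $b$ with $\tau(b^*b)=0$, because $b(X)e_i\approx0$. The corresponding statement holds on $\mathcal E$. Consequently

$$
\tilde u_j\approx[Z(\hat u_j)],\qquad\tilde X_i[U]\approx[\mathsf x_iU],\tag{13}
$$

provided the list contains the expansions of $\hat u_j$, of $U$, and of $\mathsf x_ib$ for each basis vector $b$ occurring in $U$. Transposes are treated in the same way.

**Running the program.** Fix $\epsilon>0$. For each matrix step $V_k=\mathsf x_iV_j$, choose a finite combination $U$ of basis vectors with $\|U-V_j\|_{L^2}\le\epsilon$. Take one list (11) large enough for all these choices. By Lemma A.1, the law of large numbers applies to all the variables involved. Induction along the program, using (13), gives

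$$
\limsup_n\|\tilde v_k-[V_k]\|\le C\epsilon,
$$

where $C$ depends only on the program and the norm bounds. Thus $\limsup_n|\Phi-\mathbb E\chi(V)|\le C\epsilon$ almost surely, for $\epsilon\le1$. This assertion depends only on the law of the system, so we may let $\epsilon\to0$. ∎

The system formed by $\Pi$ and the first $q$ columns of $\Omega$ satisfies these hypotheses with the algebra of scheme (a). Indeed, $\operatorname{tr}\Pi/n\to\bar\rho$, and those columns are asymptotically orthonormal and fixed by $\Pi$.

### A.2 The Random Rows

In this subsection $\phi$ has Lipschitz type and $r,M\ge n/C$. Put $S=\Omega\Omega^\top/r$, which is eventually bounded in operator norm. Write $\Omega=\Lambda U$, where $\Lambda$ is diagonal with entries $\lambda_\alpha=|\Omega_\alpha|/\sqrt r$. The rows $U_\alpha$ are independent, uniform on the sphere of radius $\sqrt r$, and independent of $\Lambda$. Almost surely, $\|\Lambda-I\|_{\rm op}\to0$.

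**Lemma A.3.** *Let $b$ be uniform on the unit sphere, and let $\Sigma_\Omega$ be the covariance of $\phi(\Omega b)$ given $\Omega$. Almost surely,*

$$
\|\Sigma_\Omega-\mu_1^2S-\mu_*^2I\|_{\rm op}\to0 .
$$

*Proof.* The variable $t=\sqrt r\,b_1$ has density proportional to $(1-t^2/r)^{(r-3)/2}$ on $|t|<\sqrt r$. This is at most $C$ times the standard Gaussian density. The Poincaré inequality on the sphere therefore gives, for $|c|=1$,

$$
\operatorname{Var}_b\sum_\alpha c_\alpha\psi_\alpha(U_\alpha^\top b)
\le\frac{\|U\|_{\rm op}^2}{r-1}\sum_\alpha c_\alpha^2\,\mathbb E\psi_\alpha'(t)^2
\le C\max_\alpha\mathbb E\psi'_\alpha(z)^2 .
$$

Apply this to $\psi_\alpha(t)=\phi(\lambda_\alpha t)-\psi(t)$, where $\psi$ is a Hermite truncation of $\phi$. In Gaussian $L^2$, $\lambda\phi'(\lambda z)\to\phi'(z)$ as $\lambda\to1$, and $\psi'\to\phi'$ as the degree grows. Standard deviation is a seminorm, so it suffices to prove the claim for $\psi(Ub)$ with $\psi$ a fixed polynomial.

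Expand $\psi=\sum_kc_{k,r}p_k$ in the orthonormal polynomials of the law of $t$. The $c_{k,r}$ tend to the Hermite coefficients, because the moments of $t$ converge. Let $n_k\asymp r^k$ be the dimension of the spherical harmonics of degree $k$. The addition formula gives, for $|u|=|u'|=\sqrt r$,

$$
\mathbb E_b\,p_j(u^\top b)p_k(u'^\top b)=\mathbf 1_{j=k}\,n_k^{-1/2}p_k(u^\top u'/\sqrt r).\tag{14}
$$

The covariance of $\psi(Ub)$ is thus

$$
c_{1,r}^2\,UU^\top/r+\sum_{k\ge2}c_{k,r}^2(I+E_k).
$$

Here $E_k$ has zero diagonal and off-diagonal entries $n_k^{-1/2}p_k(U_\alpha^\top U_\beta/\sqrt r)$. These entries are $O(r^{-k/2})$ in every $L^p$.

For $k\ge3$, it follows that $\|E_k\|_{\rm HS}^2=O(1/n)$ in every $L^p$. For $k=2$ and $\alpha\ne\beta$, condition on $U_\alpha,U_\beta$. Then $(E_2^2)_{\alpha\beta}$ is a sum of $n-2$ independent terms, each with mean $(E_2)_{\alpha\beta}/n_2$ by (14). The Marcinkiewicz–Zygmund inequality bounds its $L^p$ norm by $C_p(nr^{-3}+\sqrt n\,r^{-2})$. The diagonal entries of $E_2^2$ are $O(nr^{-2})$ in $L^p$. Hence

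$$
\|E_2\|_{\rm op}^4\le\|E_2^2\|_{\rm HS}^2=O(1/n)\quad\text{in every }L^p .
$$

By Borel–Cantelli, $\|E_k\|_{\rm op}\to0$ for each $k\ge2$. Finally, $\|UU^\top/r-S\|_{\rm op}\to0$. ∎

Call a law on $\mathbb R^n$ *regular* if its mean has Euclidean norm at most $C$ and it satisfies a logarithmic Sobolev inequality with constant $C$. We use the following standard facts (Aida and Stroock, 1994; Ledoux, 2001; Vershynin, 2018).

- Products of regular laws satisfy, for $p\ge2$,
$$
\|g-\mathbb Eg\|_{L^p}\le C_p\big\||\nabla g|\big\|_{L^p}.\tag{15}
$$
- If $\zeta$ is regular, then $c^\top\zeta$ is subgaussian with constant $C|c|$.
- If $F_1,\dots,F_M$ are independent and regular and $M\ge n/C$, then $K=M^{-1}\sum_sF_sF_s^\top$ satisfies $\|K\|_{\rm op}\prec1$. Moreover, $\|K\|_{\rm op}\le C$ eventually, almost surely.

For deterministic $J$ and $\Sigma=\mathbb E\zeta\zeta^\top$, the first two facts imply

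$$
|J\zeta|_\infty\prec\|J\|_{\rm op},\qquad\zeta^\top J\zeta-\operatorname{tr}\Sigma J\prec\|J\|_{\rm HS}.\tag{16}
$$

**Lemma A.4.** *Consider a program with bounded deterministic inputs, bounded deterministic matrices, and finitely many independent matrices of the form $K$ above. Let $\Phi$ and $\Phi'$ be the values of an observable when the rows are drawn from two regular laws with the same second moment matrix $\Sigma$. Then $\Phi-\Phi'\prec n^{-1/2}$.*

*Proof.* The gradient of $\Phi$ in all the rows is bounded by $M^{-1/2}$ times a polynomial in the norms $\|K\|_{\rm op}$. By (15), it suffices to compare expectations. We replace the rows one at a time.

**Removing one row.** Let $\zeta$ be the current row and $K$ the matrix to which it belongs. Let $v_k$ be the program vectors with this row omitted, and let $v_k+d_k$ be those with it included. Put $\kappa=n/M\le C$. Let $I$ be the set of steps that apply $K$. For $i\in I$, let $i'<i$ index the argument, and put

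$$
t_i=\zeta^\top(v_{i'}+d_{i'})/\sqrt n,\qquad t_i^0=\zeta^\top v_{i'}/\sqrt n .
$$

Linearize each step at $v$. This gives the exact identity

$$
d_k=\sum_{j\le k}J_{kj}b_j,
$$

where the $J_{kj}$ are independent of $\zeta$ and $\|J_{kj}\|_{\rm op}\prec1$. For $j\in I$, the source is $b_j=\kappa t_j\zeta/\sqrt n$. At a coordinatewise step, $b_j$ is the Taylor remainder, so $|b_{j\alpha}|\le C\max_{k<j}|d_{k\alpha}|^2$. At all other steps $b_j=0$.

Write $d_k=d_k'+d_k''$, where $d'_k$ collects the terms with $j\in I$. We claim

$$
t_i\prec1,\qquad|d_k'|_\infty\prec\kappa n^{-1/2},\qquad|d_k''|\prec\kappa n^{-1/2}.\tag{17}
$$

Assume these bounds at earlier steps. They give $|d_{i'}|\prec1$, and $|\zeta|\prec\sqrt n$, so $t_i\prec1$. The bound on $d_k'$ follows from (16). Each Taylor remainder satisfies $|b_j|\le C\sqrt n\max_{k<j}|d_k|_\infty^2\prec\kappa n^{-1/2}$, which bounds $d_k''$. This proves (17).

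Substitute into the definition of $t_i$ and use (16):

$$
t_i=t_i^0+\sum_{j\in I,\ j\le i'}\Theta_{ij}t_j+O_\prec(n^{-1/2}),\qquad
\Theta_{ij}=\frac\kappa n\operatorname{tr}\Sigma J_{i'j}\prec1 .
$$

The matrix $\Theta$ has fixed size and is strictly lower triangular. Therefore

$$
t=(1-\Theta)^{-1}t^0+O_\prec(n^{-1/2}).\tag{18}
$$

**The change in the observable.** Put $w_j=\sum_{k\ge j}J_{kj}^\top\partial_k\chi(v)$, so that $|w_j|\prec\sqrt n$. The first-order term in $n\Delta\Phi$ is $\sum_jw_j^\top b_j$. Expand $\chi$ and the Taylor remainders $b_j$ to second order. The cubic errors are at most $C(n+\sum_j|w_j|_1)\max_k|d_k|_\infty^3\prec\kappa n^{-1/2}$. Thus

$$
n\Delta\Phi=\frac\kappa{\sqrt n}\sum_{i\in I}t_i\,w_i^\top\zeta+\sum_{k,l}d_k^\top D_{kl}d_l+O_\prec(\kappa n^{-1/2}),
$$

where

$$
D_{kl}=\tfrac12\operatorname{diag}\Big(\partial_{kl}\chi(v)+\sum_{j\text{ coordinatewise}}w_j\cdot\partial_{kl}\psi_j(v)\Big).
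$$

These matrices are independent of $\zeta$, and $\|D_{kl}\|_{\rm HS}\prec\sqrt n$. For diagonal $D$ we have $|x^\top Dy|\le|x|_\infty\|D\|_{\rm HS}|y|$. By (17), we may therefore replace $d$ by $d'$ within the stated error.

The quadratic term becomes $\kappa^2\sum_{i,j\in I}t_it_j\,\zeta^\top H_{ij}\zeta/n$, where $H_{ij}=\sum_{k,l}J_{ki}^\top D_{kl}J_{lj}$ and $\|H_{ij}\|_{\rm HS}\prec\sqrt n$. By (16), $\zeta^\top H_{ij}\zeta/n$ is within $O_\prec(n^{-1/2})$ of $\operatorname{tr}\Sigma H_{ij}/n$, and the latter is $O_\prec(1)$. Inserting (18), we obtain

$$
\Delta\Phi=M^{-1}\big(\zeta^\top H\zeta+O_\prec(n^{-1/2})\big),
$$

where $H$ depends only on $\Sigma$ and on the program with the row omitted. The expectation of $\zeta^\top H\zeta$ is the same for both laws. Summing over the $O(M)$ replacements proves the lemma. ∎

**Proposition A.5.** *In scheme (b), consider the system formed by $\Pi$, the $R^l$, and the first $q$ columns of $\Omega$. Its observables converge almost surely to their values under $\mathsf p$, $\mathsf r_l$ and $\mathring\omega$.*

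*Proof.* We suppress the layer index and perform each step in all layers. Let $F$ have rows $\phi(\Omega B_s)$, or $(\phi(\Omega B_s)-\phi(\Omega B'_s))/\sqrt2$ in the paired case. Then

$$
R=\frac{\sigma\,\Omega\Gamma^\top F}{\sqrt{nrM}}\ \overset d=\ \sigma S^{1/2}GK^{1/2},\qquad K=F^\top F/M .\tag{19}
$$

Here $\Gamma\in\mathbb R^{M\times r}$ is standard Gaussian, and $G\in\mathbb R^{n\times n}$ has independent $\mathcal N(0,1/n)$ entries. The equality in law holds given $\Omega$ and all the matrices $F$, because both sides are centered Gaussian with the same covariance.

Given $\Omega$, the rows of $F$ are independent with covariance $\Sigma_\Omega$ and some mean $m$. In the paired case $m=0$. Otherwise $m_\alpha=\mathbb E_t\phi(\lambda_\alpha t)$, with $t$ as in Lemma A.3. This depends only on $\lambda_\alpha$, is a $Cr^{-1/2}$-Lipschitz function of $\Omega_\alpha$, and has expectation $\mu_0=0$. Thus the $m_\alpha$ are independent, centered, and subgaussian with constant $Cr^{-1/2}$. In particular, $|m|\le C$ eventually.

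The unit sphere has logarithmic Sobolev constant $O(1/r)$, and $b\mapsto\phi(\Omega b)$ is eventually $C\sqrt r$-Lipschitz. The row law is therefore regular. By (19), $\|R\|_{\rm op}$ is eventually bounded.

**Step 1: Gaussian rows.** Use the right side of (19), and condition on $\Omega$ and the matrices $G$. Approximate $K^{1/2}$ in operator norm by a polynomial in $K$, and apply Lemma A.4. Letting the approximation error tend to zero, we may replace $F$ by

$$
\Xi\,\Sigma_\Omega^{1/2}+e\,m^\top,
$$

where $\Xi\in\mathbb R^{M\times n}$ and $e\in\mathbb R^M$ are independent and standard Gaussian. These rows are regular and have the required second moment. We now return to the left side of (19).

**Step 2: separating the row norms.** Let $\Lambda'$ be an independent copy of $\Lambda$, and put $\Omega'=\Lambda'U$. This is a standard Gaussian matrix independent of $m$. It equals $E\Omega$, where $E=\Lambda'\Lambda^{-1}$ and $\|E-I\|_{\rm op}\to0$. Since $E$ maps one column space onto the other,

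$$
\|\Pi-\Pi'\|_{\rm op}\le\|(I-\Pi')\Pi\|_{\rm op}+\|(I-\Pi)\Pi'\|_{\rm op}\le\|E-I\|_{\rm op}+\|E^{-1}-I\|_{\rm op}\to0 .
$$

By the covariance calculation in (19), $\|\Omega\Gamma^\top\Xi\|_{\rm op}$ and $|\Omega\Gamma^\top e|$ are $O(\sqrt{nrM})$ almost surely. Using Lemma A.3, we may replace $\Omega$ by $\Omega'$ in the projection and the inputs, and replace $R$ by

$$
\frac{\sigma\,\Omega'\Gamma^\top\Xi}{\sqrt{nrM}}\,(\mu_1^2S'+\mu_*^2I)^{1/2}+y\,m^\top,\qquad y=\frac{\sigma\,\Omega'\Gamma^\top e}{\sqrt{nrM}} .
$$

**Step 3: removing the rank-one term.** The norm of $ym^\top$ is bounded but need not vanish. Let $v$ be a vector of the program run without these terms. It is a function of $\Omega'$ and the matrices $\Gamma,\Xi$, on which we condition. Then $m^\top v$ is centered and subgaussian with bounded constant. So is $y^\top v$, because $\|\Gamma\Omega'^\top\|_{\rm op}=O(\sqrt{rM})$. Both are therefore $o(\sqrt n)$ almost surely, so $ym^\top v\approx0$ and $my^\top v\approx0$. By induction along the program, deleting the rank-one terms does not affect the limit.

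**Step 4: identifying the algebra.** Drop the primes. The remaining matrices have the joint law of

$$
\sigma S^{1/2}G_lQ_l^{1/2}(\mu_1^2S+\mu_*^2I)^{1/2},\qquad Q_l=\Xi_l^\top\Xi_l/M,
$$

with $\Omega$, the $G_l$ and the $Q_l$ independent.

Let $Y\in\mathbb R^{r\times q}$ be an independent standard Gaussian matrix. Jointly with $S$, the first $q$ columns of $\Omega$ have the law of $\Omega Y(Y^\top Y)^{-1/2}$. Since $Y^\top Y/r\to I$, we may use $\Omega Y/\sqrt r$ instead. Its columns have the law of $S^{1/2}u_j$, for independent standard Gaussian $u_j\in\mathbb R^n$. Take the $u_j$ as inputs and add $S^{1/2}$ to the matrices. This system is orthogonally invariant.

Independent orthogonally invariant families of matrices, with bounded norms and almost surely convergent $*$-moments, are almost surely asymptotically free (Voiculescu, 1991; Collins and Śniady, 2006). Here $G_l$ converges to $\mathsf c_l$ and $Q_l$ to $\mathsf q_l$. The pair $(S,\Pi)$ converges to $(\mathsf s,\mathsf p)$, because $\Pi S=S$ and $\operatorname{tr}\Pi/n\to\bar\rho=\tau(\mathsf p)$. Polynomial approximation handles the square roots. The normalized traces therefore converge to those in (7).

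Also $\langle u_i,a(X)u_j\rangle\to\mathbf 1_{i=j}\tau(a)$. Lemma A.2 now applies with $\mathcal E=\mathbb R^q\otimes\mathcal K$, where $\hat u_j$ is the $j$th coordinate vector tensored with $1$. The vector $S^{1/2}\sum_jg_ju_j$ corresponds to $g\otimes\mathsf s^{1/2}=\hat g$. ∎

### A.3 Almost Sure Convergence

We now prove Theorem 3.3, first in schemes (a) and (b). In both, we know the limits of all observables.

Write $u\rightsquigarrow U$ if, for every $\epsilon>0$, there is a program vector $v$ with limiting variable $V$ such that

$$
\limsup_n\|u-v\|\le\epsilon\ \text{ almost surely},\qquad\|U-V\|_{L^2}\le\epsilon .
$$

Suppose $u_i\rightsquigarrow U_i$ for finitely many $i$. Concatenating programs shows that the joint empirical law of the $u_i$ converges to the law of the $U_i$, weakly and with second moments. In particular, inner products converge. The relation $\rightsquigarrow$ is preserved by the matrices of the system, and by linear combinations whose coefficients converge almost surely to constants.

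It is also preserved by any Borel function $\psi$ of linear growth that is almost surely continuous at $U=(U_i)$. To see this, choose $\psi_0\in C_c^\infty$ with $\|\psi(U)-\psi_0(U)\|_{L^2}\le\epsilon$. The function $(\psi-\psi_0)^2$ has quadratic growth and is almost surely continuous at $U$. Its empirical mean therefore converges to its expectation, which is at most $\epsilon^2$. Since $\psi_0$ is an allowed program function, $\psi_0(u)\rightsquigarrow\psi_0(U)$. Hence $\psi(u)\rightsquigarrow\psi(U)$.

**Lipschitz type.** Each weight is a finite sum of rank-one maps, plus $R^l$ in the hidden layers. Equations (4)–(6) therefore use only the operations above and the continuous map $\nabla_f\mathcal L$. The coordinatewise functions are $\phi$ and $(h,u)\mapsto\phi'(h)u$. Both have linear growth, and (K) supplies the continuity needed for the second. Induction through training and the final forward passes proves the theorem.

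**Scheme (c).** Write $F=\mu_0\mathbf 1\mathbf 1^\top+\tilde F$. Then

$$
R^l=\sigma\mu_0|\Omega a_l\rangle\langle\mathbf 1|+\frac1{\sqrt n}\cdot\frac{\sigma\,\Omega\Gamma_l^\top\tilde F_l}{\sqrt{nrM}},\qquad
a_l=\frac{\Gamma_l^\top\mathbf 1}{\sqrt{rM}}\sim\mathcal N(0,I_r/r).
$$

Apply the norm bound following (19) to $\phi-\mu_0$. It shows that the second term vanishes in operator norm, so this term does not affect $\rightsquigarrow$.

The $a_l$ are independent of $\Omega$. Almost surely, they are asymptotically orthonormal and orthogonal to the fixed rows. A rotation of $\mathbb R^r$ that depends only on them, and preserves the fixed rows, turns them into vectors of $\mathbb R^q$ converging to the $k_l$. The correspondingly rotated $\Omega$ is still standard Gaussian and has the same column space. The argument for scheme (a) now applies.

**Smooth type.** The closure argument above also works for continuous $\psi$ of polynomial growth, provided all empirical moments of its arguments are eventually bounded. We prove this bound in scheme (a).

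Treat every scalar used in the computation as a free parameter. These are the entries of the fixed rows, the inner products and the loss derivatives. Collect them in a vector $\theta$ ranging over a fixed cube. Each vector $v_k$ is then one of the first $q$ columns of $\Omega$, the image of an earlier vector under $\Pi$, or a coordinatewise function of earlier vectors and $\theta$. These functions are differentiable with polynomially bounded gradients.

**Lemma A.6.** *For each $k$ and each even $p$, almost surely $\limsup_n\sup_\theta\frac1n\sum_\alpha v_{k\alpha}^p<\infty$.*

*Proof.* Write $\Omega=O\Omega_0$, where $O$ is Haar on $SO(n)$ and $\Omega_0$ is an independent copy of $\Omega$. Condition on $\Omega_0$, whose first $q$ columns eventually satisfy $\|\cdot\|\le2$. On $SO(n)$ with the Hilbert–Schmidt metric, (15) holds with constant $C_pn^{-1/2}$ (Ledoux, 2001).

Differentiate along $O\mapsto e^{\epsilon A}O$, with $A$ skew-symmetric. A column $u$ has derivative $Au$, and $\Pi v$ has derivative $\Pi\dot v+A\Pi v-\Pi Av$. Thus

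$$
\dot v_k=\sum_iJ_iAu_i,\tag{20}
$$

with a bounded number of terms. Each $u_i$ is one of $v_1,\dots,v_k$. Each $J_i$ is, up to sign, a product of copies of $\Pi$ and of diagonal matrices whose entries are polynomially bounded in the corresponding coordinates of $v_1,\dots,v_{k-1}$.

We show by induction that $\mathbb E|v_{k\alpha}|^p\le C_{k,p}$ for all $p$, uniformly in $n$ and $\theta$. This is clear for columns and for coordinatewise steps. Suppose $v_k=\Pi v_j$. Then $\|v_k\|\le\|v_j\|$, so every $\|u_i\|$ in (20) has bounded moments. The joint law is invariant under even permutations of the coordinates. Hence $\mathbb Ev_{k\alpha}=\mathbb E\langle\mathbf 1,v_k\rangle$ is bounded, and

$$
\mathbb E\big((J_iJ_i^\top)_{\alpha\alpha}\big)^p=\mathbb E\frac1n\sum_\beta\big((J_iJ_i^\top)_{\beta\beta}\big)^p\le\mathbb E\frac1n\operatorname{tr}(J_iJ_i^\top)^p\le C_p .
$$

The first inequality is Jensen's. The second follows from Hölder's inequality for normalized Schatten norms and the induction hypothesis. By (20),

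$$
|\nabla v_{k\alpha}|\le\sqrt n\sum_i(J_iJ_i^\top)_{\alpha\alpha}^{1/2}\|u_i\|,
$$

so the moment inequality on $SO(n)$ completes the induction.

It follows that $|v_k|_\infty\prec1$ and $\|J_i\|_{\rm op}\prec1$. For $\Psi=n^{-1}\sum_\alpha v_{k\alpha}^p$, (20) now gives $|\nabla\Psi|\prec1$. Thus $\mathbb E\Psi\le C$ and $\Psi-\mathbb E\Psi\prec n^{-1/2}$, uniformly in $\theta$. Deterministically, $\Psi$ is Lipschitz in $\theta$ with a constant polynomial in $n$. A union bound over a net of polynomial size, followed by Borel–Cantelli, proves the lemma. ∎

At each stage of the induction through training, the scalars already computed converge almost surely to constants. They eventually lie in a fixed cube, so Lemma A.6 bounds the empirical moments needed for the next operation. The limiting variables have all moments by Lemma A.1. This completes the proof of Theorem 3.3. ∎

### A.4 Form of the Limit

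**Proof of Proposition 3.4.** Let $H$ be a limiting preactivation. The initial hidden weights and all their updates have range in the range of $\mathsf p$, so $\mathsf pH=H$. If $H\in\mathcal E$, then $H$ is a centered Gaussian and we are done.

Otherwise, by Lemma A.1, there is a largest $k$ such that $H$ has a nonzero component in $(\mathcal N_k\ominus\mathcal N_{k-1})\otimes\mathcal K$. This component is fixed by $\mathsf p$. Since $\tau(\mathsf p)<1$, it is not of the form $N\otimes1$. Its $\mathcal K^\circ$ part is therefore a nondegenerate Gaussian independent of $\mathcal G_k$. The rest of $H$ is $\mathcal G_k$-measurable, so $H$ has a density. ∎

**Proof of Proposition 4.1.** In scheme (a), all variables at the initial weights are functions of $\mathcal G_0$ and do not depend on $\rho$. The initial preactivations are nondegenerate Gaussians, so they avoid $\mathcal D$ almost surely.

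Since $\phi'$ is bounded, induction on $t$ shows that the weights stay within $O(\eta)$ of their initial values in operator norm. It also shows that, as $\eta\to0$, the forward and backward variables at step $t$ converge in $L^2$ to those evaluated at the initial weights. Hence

$$
\mathring W^l_T=\mathring W^l_0-\eta\,\mathsf p\nabla^l+o(\eta),
$$

with $\mathsf p$ omitted for $l=L+1$.

If $H_\eta=H+\eta H'+o(\eta)$ in $L^2$ and $H$ avoids $\mathcal D$, dominated convergence gives $\phi(H_\eta)=\phi(H)+\eta\phi'(H)H'+o(\eta)$ in $L^2$. The chain rule therefore applies, and the decrease of $\mathcal R$ is

$$
\eta\Big(\|\nabla^{L+1}\|_{\rm HS}^2+\sum_{l\le L}\langle\nabla^l,\mathsf p\nabla^l\rangle_{\rm HS}\Big)+o(\eta).
$$

Every $U$ in the range of $\nabla^l$ is $\mathcal G_0$-measurable. Thus $PU\in\mathcal E$, and (8) gives $\langle U,\mathsf pU\rangle=\|PU\|^2+\bar\rho\|(1-P)U\|^2$. This proves (10). ∎

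**Proof of Corollary 3.5.**

*Part 1.* When $\rho=0$, we have $\mathcal K^\circ=0$, $\mathcal G=\mathring\omega(\mathbb R^q)$ and $\mathsf p=P$. Suppose the current weights have the form (4). Then $\mathring h^l=\mathring\omega(g^l)$ and $\mathring f=g^{L+1}$, where

$$
g^1=A^{1\top}\xi,\qquad g^l=\sum_sA_s^l\,\mathbb E\,\phi(\mathring\omega(B_s^l))\,\phi(\mathring\omega(g^{l-1})).
$$

The expectation is the V-transform, so this is the forward pass of YSH.

Differentiating under the expectation gives $k^\top\nabla_{g^l}\mathcal L=\mathbb E\,\mathring\delta^l\mathring\omega(k)$ for $k\in\mathbb R^q$ and $l\le L$. Hence $P\mathring\delta^l=\mathring\omega(\nabla_{g^l}\mathcal L)$. Update (6) is therefore a gradient step on $A^1$, and it appends the rows $(-\eta\nabla_{g^l}\mathcal L,\ g^{l-1})$ to $(A^l,B^l)$ for $l\ge2$. This is their backward pass, and it preserves the form (4).

*Part 2.* Take $d=d_{\rm out}=1$, $q=2$, $\xi_0=1$ and $\mathcal L=f$. Let $e_1,e_2$ be the coordinate vectors of $\mathbb R^2$, and put $z_i=\mathring\omega(e_i)$. Use one row in each layer:

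$$
A^1=e_1,\qquad(A^l,B^l)=\big(e_1/\mathbb E\phi(z)^2,\ e_1\big)\quad(2\le l\le L),\qquad(A^{L+1},B^{L+1})=(1,e_2).
$$

Every initial preactivation equals $z_1$, so (K) holds for $T=1$. Also $\mathring x^{L-1}\ne0$ and $\mathring\delta^L=\phi'(z_1)\phi(z_2)$.

Suppose this variable equals $az_1+bz_2$. Boundedness of $\phi'$ forces $a=0$. Since $\phi$ is not identically zero, $\phi'$ is then constant almost everywhere, so $\phi$ is affine, a contradiction. Thus $\beta>0$. By (10), $\mathring f_1(1)$ differs from its value at $\rho=0$ for all sufficiently small $\eta>0$.

*Part 3.* Here $\mathsf s=\mathsf q_l=\mathsf p=1$ and $\mathsf r_l=\mathsf c_l$. The μ-parametrized network has independent hidden matrices with $\mathcal N(0,1/n)$ entries, and $W^1$ has independent standard Gaussian columns. Lemma A.2 applies to this system with the same algebra and the same limiting inputs. The argument of Section A.3, with $\Pi=I$, then gives the same limiting recursion. ∎
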